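# The Possible Solution Paths of the Group Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which curves the coefficients of the group lasso can trace as the regularization parameter ranges over a compact interval of positive values. For every design, the min-norm path has finitely many algebraic pieces, and each piece extends analytically past its endpoints. We then prove the converse: every continuous curve of this kind agrees exactly with some coordinates of a group lasso path. The construction uses auxiliary features, but its design is invertible and its groups are orthonormal with at most two features each. Two is best possible, since groups of size one give piecewise linear paths. Dropping uniqueness, we also characterize all linear images of min-norm paths and of optimal sets. In particular, the min-norm path can jump, and a continuous path of solutions need not exist.

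## 1. Introduction

The group lasso (Yuan and Lin, 2006) selects groups of features by penalizing least squares with a sum of Euclidean norms. When each group is a single feature it becomes the lasso, whose coefficients are piecewise linear in the regularization parameter. This description underlies both exact path algorithms and much of the theory of the lasso.

Far less is known about the shape of the path for larger groups. Mishkin and Pilanci (2022) prove that it is continuous under a uniqueness condition called group general position. They note that the path is non-linear, work with an implicit description for lack of an explicit one, and leave continuity of the min-norm path open. It is natural to ask how much more is true. For example, the coefficients might always belong to some special family of functions, at least for small groups and well-behaved designs.

This paper answers that question on compact intervals of positive regularization parameters. Our main result (Theorem 10) is that the coefficients of unique group lasso paths are exactly the continuous *piecewise Nash* functions: those with finitely many algebraic pieces, each analytic up to and including its endpoints. Every such function already occurs for an invertible design with orthonormal groups of size at most two, where the number of groups depends on the function. Thus, the real root of $t^5+t=\lambda$ is a group lasso coefficient, while the continuously differentiable function $(\lambda-1)_+^{3/2}$ is never one near $\lambda=1$.

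Without uniqueness, continuity is lost and nothing else changes. The linear images of min-norm paths are exactly the piecewise Nash functions, with arbitrary jumps (Theorem 12). We give a matching description of the optimal sets when larger groups are allowed (Theorem 13).

### 1.1. Related Work

**Regularity of Solution Paths:** Piecewise linearity of the lasso path is due to Osborne et al. (2000) and Efron et al. (2004); Mairal and Yu (2012) find the worst-case number of pieces. For the group lasso, Vaiter et al. (2012) use semialgebraic geometry to prove that the fit is differentiable for almost all targets. Mishkin and Pilanci (2023) extend continuity under uniqueness to the cone-constrained problems that arise from ReLU networks, and show that network paths can be discontinuous. Cui et al. (2024) prove that a solution which stays unique under perturbations of the data is locally Lipschitz. These results are one-sided and do not say which paths occur.

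**Algebraic Methods:** Mohammad-Nezhad and Terlaky (2019) show that parametric second-order cone programs have finitely many transition points and that their optimal sets can be discontinuous. Semialgebraic arguments allow fractional powers at the end of a piece, and such powers do occur for central paths (Basu and Mohammad-Nezhad, 2023). We exclude them by borrowing the idea behind Rellich's theorem on symmetric eigenvalue problems (see Kato, 1976, Ch. II): a fractional power would create complex solutions that cannot exist.

**Inverse Parametric Optimization:** The closest precedent for our converse is due to Hempel et al. (2013), who write every continuous piecewise affine function as a linear image of the solution of a parametric linear program. Kempe's theorem on linkages (see Kapovich and Millson, 2002) is a similar result for algebraic curves. Both encode the target in hard constraints. The group lasso has no constraints, and its parameter enters only as the weight of a fixed penalty, so we need a different method.

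## 2. Notation

We follow Mishkin and Pilanci (2022). The features are partitioned into blocks $\mathcal B=\{b_1,\dots,b_m\}$, and $X_{b_i}$ and $w_{b_i}$ are the corresponding columns and entries. We write $M^+$ for the pseudo-inverse and $\mathbf 1_F$ for the indicator of a set $F$. Throughout, $\Lambda=[\lambda_-,\lambda_+]$ with $0<\lambda_-<\lambda_+<\infty$. For a space $V$ of real functions, $V^{\mathbb C}=V+iV$, and $V\otimes V$ is the span of the kernels $\psi(\tau)\psi'(\sigma)$ with $\psi,\psi'\in V$.

## 3. The Group Lasso Path

For $X\in\mathbb R^{n\times d}$ and $y\in\mathbb R^n$, the optimal set of the group lasso is

$$\mathcal W^*(\lambda)=\arg\min_w\ \frac12\|Xw-y\|_2^2+\lambda\sum_{b_i\in\mathcal B}\|w_{b_i}\|_2, \tag{1}$$

and $w^*(\lambda)$ is its element of least Euclidean norm. The first-order (FO) conditions say that $w$ is optimal if and only if

$$X_{b_i}^\top(y-Xw)\in\lambda\,\partial\|w_{b_i}\|_2\quad\text{for all } b_i\in\mathcal B. \tag{2}$$

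The following class of functions takes the place of the piecewise linear ones.

**Definition 1 (Piecewise Nash)** *A function is* Nash *on a closed interval, possibly a single point, if it extends to a real analytic function $h$ on a larger open interval and $F(\lambda,h(\lambda))=0$ for some non-zero polynomial $F$. It is* piecewise Nash *on $\Lambda$ if there are $\lambda_-=\lambda_0<\dots<\lambda_N=\lambda_+$ such that, on each $(\lambda_{l-1},\lambda_l)$, it agrees with a function that is Nash on $[\lambda_{l-1},\lambda_l]$.*

Values at the breakpoints are unrestricted, and vector-valued functions are treated entrywise.

The scaled residual $u(\lambda)=(y-Xw)/\lambda$ is the same for all solutions (Vaiter et al., 2012, Lemma 2). Let $Q_i=X_{b_i}X_{b_i}^\top$ and $\alpha_i=\|w_{b_i}\|_2$. Eq. (2) gives $w_{b_i}=\alpha_iX_{b_i}^\top u$, so a solution with active set $\mathcal S$ satisfies

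$$A(\alpha)u=y,\qquad u^\top Q_iu=1\ \ (i\in\mathcal S),\qquad\text{where } A(\alpha)=\lambda I+\sum_{i\in\mathcal S}\alpha_iQ_i. \tag{3}$$

We study this system over the complex numbers, with $\top$ denoting transposition without conjugation.

**Lemma 2** *Fix $\lambda>0$ and $\mathcal S$. All complex solutions $(\alpha,u)$ of Eq. (3) with $\operatorname{Re}A(\alpha)\succ0$ have the same vector $u$, and this vector is real.*

Lemma 2 prevents the residual from branching at a breakpoint, even where the implicit function theorem does not apply. This gives a description of the path with no assumptions on the data.

**Proposition 3** *For every $X$, $y$ and $\mathcal B$, the min-norm path $w^*$ is piecewise Nash on $\Lambda$. Moreover, there are finitely many closed intervals $\Lambda_j$, possibly single points, with union $\Lambda$, and Nash maps $h_j$ on $\Lambda_j$, such that*

$$\mathcal W^*(\lambda)=\operatorname{conv}\{h_j(\lambda): j\text{ such that }\lambda\in\Lambda_j\}. \tag{4}$$

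The first claim extends to convex reformulations of two-layer ReLU networks (Pilanci and Ergen, 2020), which add cone constraints to Eq. (1).

**Corollary 4** *If each $w_{b_i}$ is constrained to a polyhedral cone, then the min-norm path is still piecewise Nash on $\Lambda$.*

Appendix A contains the proofs for this section.

## 4. Prescribing the Solution Path

We now construct data whose path contains a given curve; the proofs are in Appendix B. It is convenient to use the parameter $\tau=1/\lambda$ and write the solution as $\lambda w(\tau)$. With $G=X^\top X$ and $a=X^\top y$, Eq. (2) becomes

$$Gw(\tau)=\tau a-s(\tau),\qquad s_{b_i}(\tau)\in\partial\|w_{b_i}(\tau)\|_2. \tag{5}$$

Hence $\langle w(\tau),\sigma a-s(\sigma)\rangle=w(\tau)^\top Gw(\sigma)$ is a symmetric, positive semi-definite kernel. Our strategy is to build this kernel first and recover the design from it.

Let $V$ be a finite-dimensional space of functions. We call a kernel *positive definite on $V$* if it equals $\sum_l\psi_l(\tau)\psi_l(\sigma)$ for finitely many $\psi_l$ that span $V$. Equivalently, it lies in $V\otimes V$ and has a symmetric positive definite matrix in a basis of $V$.

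**Definition 5 (Certificate)** *A* certificate *on a compact interval $T$ consists of*

- *a finite-dimensional space $V$ of Lipschitz functions on $T$ containing $1$ and $\tau$,*
- *functions $B,C\in V$, and*
- *finitely many pairs $w_i,s_i:T\to\mathbb R^{p_i}$ with $p_i\le2$, entries in $V$, and $s_i(\tau)\in\partial\|w_i(\tau)\|_2$,*

*such that the following kernel is positive definite on $V$:*

$$\Theta(\tau,\sigma)=B(\tau)\sigma+C(\tau)-\sum_i\langle w_i(\tau),s_i(\sigma)\rangle. \tag{6}$$

*We say that it* certifies *each function in $V$.*

Certificates restrict to subintervals. They can also be added, so any finite set of certified functions has a common certificate. The next lemma turns certified functions into coefficients.

**Lemma 6** *Let $T=[1/\lambda_+,1/\lambda_-]$. Suppose $z_1,\dots,z_k:T\to\mathbb R^p$, $p\ge2$, have certified entries and constant, positive norms. Then there is a group lasso problem in which $X$ is square and invertible, each $X_{b_i}$ has at most $p$ columns and these are orthonormal, and $k$ blocks of $w^*(\lambda)$ equal $\frac{\lambda}{2}z_j(1/\lambda)$, $j=1,\dots,k$, on $\Lambda$.*

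A block of size one can freeze a certificate outside a chosen interval. This lets us work locally.

**Lemma 7** *Let $h$ be continuous on $T$. If $T$ can be cut into finitely many closed intervals on each of which $h$ is certified, then $h$ is certified on $T$.*

The main technical step is the local construction.

**Proposition 8** *If $h$ is analytic near $\tau_0$ and satisfies a non-zero polynomial equation $F(\tau,h(\tau))=0$, then $h$ is certified on a closed interval with $\tau_0$ in its interior.*

There are two difficulties. First, the blocks in Eq. (6) contribute asymmetric terms, and their sum must be exactly symmetric. Second, each block added to restore symmetry enlarges $V$, and the kernel must then be positive in the new directions as well. We resolve both by taking the $s_i$ in the unit circle and using two identities for Möbius maps of the circle (Lemmas 14 and 15). Combining the three results above gives the following.

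**Proposition 9** *Let $h_1,\dots,h_k:\Lambda\to\mathbb R^p$ be continuous and piecewise Nash, and let $R>\max_{j,\lambda}\|h_j(\lambda)\|_2/\lambda$. There is a group lasso problem with invertible $X$ and orthonormal blocks of size at most $p+1$ in which $k$ blocks of the solution are*

$$\Big(h_j(\lambda),\ \sqrt{R^2\lambda^2-\|h_j(\lambda)\|_2^2}\Big),\qquad\lambda\in\Lambda. \tag{7}$$

### 4.1. Characterization of the Solution Path

Propositions 3 and 9 match, which gives our main result.

**Theorem 10** *For $h:\Lambda\to\mathbb R^k$, the following are equivalent.*

*(a) $h$ is continuous and piecewise Nash.*

*(b) $h=Lw^*$ on $\Lambda$ for some matrix $L$ and some group lasso problem whose solution is unique on $\Lambda$.*

*(c) $h$ equals $k$ coordinates of $w^*$ on $\Lambda$ for some group lasso problem with invertible $X$ and orthonormal blocks of size at most two.*

Invertible designs are in group general position. So the hypothesis of Mishkin and Pilanci (2022, Theorem 8) yields continuous, piecewise Nash coefficients on $\Lambda$, and no stronger conclusion about a coefficient holds across all problem sizes. In particular, there is no formula in radicals, because the real root of $t^5+t=\lambda$ has none. The block size in (c) cannot be lowered, because the lasso path of an invertible design is piecewise linear.

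To treat non-unique solutions, we *split* a block $b_i$. That is, we choose subsets $S_1,\dots,S_N\subseteq b_i$ and replace $X_{b_i}$ by $N$ separate blocks $X_{S_1},\dots,X_{S_N}$.

**Lemma 11** *Suppose the solution $w^*$ at $\lambda>0$ is unique, $w^*_{b_i}\neq0$, and $J=\{j:\operatorname{supp}(w^*_{b_i})\subseteq S_j\}$ is non-empty. After splitting $b_i$, the solutions are exactly the vectors whose new blocks are $\mu_jw^*_{S_j}$, for a probability vector $\mu$ supported on $J$, and whose other blocks are unchanged. The min-norm solution has $\mu$ uniform on $J$. Several blocks may be split at once, each with its own $\mu$.*

By using Proposition 9 to control where coefficients vanish, we obtain every path that Proposition 3 permits.

**Theorem 12** *A map $h:\Lambda\to\mathbb R^k$ equals $Lw^*$ for some matrix $L$ and some group lasso problem if and only if it is piecewise Nash. Blocks of size at most two suffice.*

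**Theorem 13** *A set-valued map from $\Lambda$ to $\mathbb R^k$ equals $L\mathcal W^*$ for some matrix $L$ and some group lasso problem, with blocks of any size, if and only if it has the form of the right-hand side of Eq. (4).*

Theorem 12 shows that the min-norm path need not be continuous. Theorem 13 shows that no other rule for choosing a solution can repair this. Indeed, fix $\bar\lambda$ in the interior of $\Lambda$, and take $h_1=0$ on $[\lambda_-,\bar\lambda]$ and $h_2=1$ on $[\bar\lambda,\lambda_+]$. Viewing $L$ as a test point, every optimal model predicts $0$ below $\bar\lambda$ and $1$ above it.

## 5. Conclusion

We have characterized, up to linear images, the unique paths, min-norm paths, and optimal sets of the group lasso on compact intervals of positive regularization parameters. For unique and min-norm paths, all possible behaviour appears as soon as blocks of size two are allowed.

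Our constructions use specially chosen data and auxiliary features whose number depends on the target curve. We do not know the smallest problem that realizes a given curve, or whether blocks of size two suffice in Theorem 13. Our argument against fractional powers uses $\lambda>0$, and we make no claim about the limit $\lambda\to0$.

## Appendix A. The Group Lasso Path: Proofs

**Proof of Lemma 2** Let $(\alpha,u)$ and $(\alpha',u')$ be complex solutions of Eq. (3), and write $A=A(\alpha)$ and $A'=A(\alpha')$. Both matrices are symmetric, and

$$u^\top Au=y^\top u,\qquad u'^\top Au=y^\top u',\qquad u'^\top Au'=y^\top u'+\sum_{i\in\mathcal S}(\alpha_i-\alpha_i').$$

Therefore

$$(u-u')^\top A(u-u')=y^\top(u-u')+\sum_{i\in\mathcal S}(\alpha_i-\alpha_i').$$

The right-hand side changes sign when the two solutions are exchanged, so

$$(u-u')^\top(A+A')(u-u')=0. \tag{8}$$

The conjugate of a solution is a solution. For this pair, Eq. (8) reads $(\operatorname{Im}u)^\top(\operatorname{Re}A)(\operatorname{Im}u)=0$, so $u$ is real whenever $\operatorname{Re}A\succ0$. If also $\operatorname{Re}A'\succ0$, then $u-u'$ is real, and the real part of Eq. (8) gives $u=u'$. ■

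**Proof of Proposition 3** We use three standard facts (Bochnak et al., 1998, Ch. 2; Fischer, 2001, Ch. 7).

- Sets defined by first-order formulas in polynomial inequalities are semialgebraic.
- A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals.
- A bounded semialgebraic function $h$ on $(\bar\lambda,\bar\lambda+\epsilon)$ satisfies a non-zero polynomial equation. For some integer $q\ge1$ and all small $t>0$, the value $h(\bar\lambda+t^q)$ is given by a convergent real power series in $t$.

Fix $\bar\lambda\in\Lambda$. We work to the right of $\bar\lambda$, shrinking $\epsilon$ as needed; the left side is identical with $\bar\lambda-t^q$. Comparing with $w=0$ shows that every solution satisfies $\sum_i\|w_{b_i}\|_2\le\|y\|_2^2/(2\lambda)$. So solutions are bounded near $\bar\lambda$, and their limits are optimal by continuity of the objective.

*The residual.* The map $w^*$ is semialgebraic, so its active set $\mathcal S$ is constant on $(\bar\lambda,\bar\lambda+\epsilon)$. For a common $q$, its block norms and scaled residual at $\lambda=\bar\lambda+t^q$ are convergent series $\tilde\alpha(t)$ and $\tilde u(t)$. By the identity theorem, these satisfy Eq. (3) for all small complex $t$.

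Let $\omega=e^{2\pi i/q}$ and let $t>0$ be small. The values of the series at $t$ and at $\omega t$ solve Eq. (3) for the same $\lambda$. Both have $\operatorname{Re}A\succ0$, because $\bar\lambda>0$ and $\tilde\alpha(0)\ge0$. Lemma 2 gives $\tilde u(\omega t)=\tilde u(t)$, so only powers of $t^q$ occur in $\tilde u$. Hence $u$ is Nash on $[\bar\lambda,\bar\lambda+\epsilon]$.

*The solutions.* By Eq. (2), the solutions are exactly the vectors with blocks $w_{b_i}=\alpha_iX_{b_i}^\top u$, where

$$\alpha\ge0,\qquad\alpha_i=0\ \text{ if }\ \|X_{b_i}^\top u\|_2<1,\qquad\sum_i\alpha_iQ_iu=y-\lambda u. \tag{9}$$

This polytope is the one described by Mishkin and Pilanci (2022, 2023). On it, $\|w\|_2=\|\alpha\|_2$.

For any set $\mathcal S$ of blocks, let $M_{\mathcal S}$ have columns $Q_iu$, $i\in\mathcal S$. Define a candidate $w^{\mathcal S}(\lambda)$ by taking $\alpha_{\mathcal S}=M_{\mathcal S}^+(y-\lambda u)$ and $\alpha_i=0$ otherwise. A vertex of Eq. (9) with support $\mathcal S$ equals this candidate, since the columns of $M_{\mathcal S}$ are then independent. The min-norm solution also equals the candidate for its own support. Indeed, its entries $\alpha_{\mathcal S}$ are positive, so they minimize the norm locally, and hence globally, subject to $M_{\mathcal S}\alpha_{\mathcal S}=y-\lambda u$.

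The minors of $M=M_{\mathcal S}$ are analytic. So on $(\bar\lambda,\bar\lambda+\epsilon)$, either $M=0$, or a fixed set of columns $M_c$ and a fixed set of rows $M_r$ form bases of its column and row spaces. In the second case,

$$M^+=M_r^\top(M_c^\top MM_r^\top)^{-1}M_c^\top.$$

Each candidate is therefore algebraic and extends meromorphically to $\bar\lambda$.

By semialgebraicity, each candidate is optimal either everywhere or nowhere on $(\bar\lambda,\bar\lambda+\epsilon)$, and one of them equals $w^*$ throughout. The optimal candidates are bounded, so they have no pole. They extend to Nash maps on $[\bar\lambda,\bar\lambda+\epsilon]$ with optimal values, and their convex hull is $\mathcal W^*(\lambda)$ for $\lambda>\bar\lambda$ in this interval. At $\bar\lambda$ itself, we add the vertices of $\mathcal W^*(\bar\lambda)$ as maps on the one-point interval $\{\bar\lambda\}$. Finitely many of the resulting two-sided neighbourhoods cover $\Lambda$, which proves both claims. ■

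**Proof of Corollary 4** The constrained min-norm path $w^*$ is semialgebraic. So on a small open interval to either side of $\bar\lambda$, each $w^*_{b_i}$ lies in the relative interior of a fixed face of its cone. Replace each cone by the span of that face. In orthonormal bases, this is an unconstrained group lasso problem.

Every point of the new problem near $w^*(\lambda)$ is feasible for the constrained one. Hence $w^*(\lambda)$ is a local, and therefore global, minimizer of the new problem. For the same reason, it minimizes the norm locally, and therefore globally, on the new optimal set. The two min-norm paths thus agree on the open interval. Proposition 3 and compactness of $\Lambda$ finish the proof. ■

## Appendix B. Prescribing the Solution Path: Proofs

**Proof of Lemma 6** Take a common certificate for the entries of the $z_j$. Let $\psi=(\psi_1,\dots,\psi_N)$ be a basis of its space $V$.

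*Removing $C$.* Fix $0<\tau_*<\min T$ and add $M(\tau-\tau_*)(\sigma-\tau_*)$ to $\Theta$, where $M>0$. The result is a certificate in which $C$ is replaced by $C-M\tau_*(\tau-\tau_*)$. So we may assume $C<0$ on $T$.

For small $\epsilon>0$, the $2N$ functions $-C/(2N)\pm\epsilon\psi_l$ are positive, span $V$, and sum to $-C$. Add them as blocks of size one with $s_i=1$, in place of the term $C$. Concatenating all blocks gives

$$\Theta(\tau,\sigma)=B(\tau)\sigma-\langle w(\tau),s(\sigma)\rangle.$$

The entries of $w$ now span $V$, so $B=\langle a,w\rangle$ for a constant vector $a$.

*Adding the targets.* For $K>0$, set

$$\tilde w=(Kw,z_1,\dots,z_k),\qquad\tilde s=\Big(s,\frac{z_1}{\|z_1\|_2},\dots,\frac{z_k}{\|z_k\|_2}\Big),\qquad\tilde a=(a,0).$$

Write $\tilde w=W\psi$ and $\tau\tilde a-\tilde s=S\psi$, and note that $S$ does not depend on $K$. We have

$$\psi(\tau)^\top W^\top S\psi(\sigma)=K\Theta(\tau,\sigma)-\sum_j\frac{\langle z_j(\tau),z_j(\sigma)\rangle}{\|z_j\|_2}.$$

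The norms are constant, so $H=W^\top S$ is symmetric. Its smallest eigenvalue tends to infinity with $K$.

*Recovering the design.* Let $\Pi$ be the orthogonal projection onto $\operatorname{Null}(W^\top)$ and put

$$G=SH^{-1}S^\top+\tfrac12\Pi.$$

For large $K$ we have $H\succ0$ and $0\preceq G\prec I$. If $v^\top Gv=0$, then $v=Wv'$ for some $v'$ and $0=S^\top v=Hv'$, so $v=0$. Thus $G\succ0$.

Since $GW=S$, Eq. (5) holds for $(\tilde w,\tilde s,\tilde a)$. So $\hat w(\lambda)=\lambda\tilde w(1/\lambda)$ solves the group lasso with $X_0=G^{1/2}$ and $y_0=G^{-1/2}\tilde a$.

*Orthonormal blocks.* Let $D$ be block diagonal with blocks $(I-G_{b_ib_i})^{1/2}\succ0$. Take two copies of every block and set

$$X=\begin{bmatrix}X_0&X_0\\D&-D\end{bmatrix},\qquad y=\begin{bmatrix}y_0\\0\end{bmatrix}.$$

This matrix is invertible, and each of its blocks has orthonormal columns. The vector $(\hat w/2,\hat w/2)$ has residual $(y_0-X_0\hat w,0)$, so it satisfies Eq. (2) and is the unique solution. ■

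**Proof of Lemma 7** We first extend a certificate from $[\tau_1,\tau_2]$ to $[\tau_1,\tau_3]$, where $\tau_3>\tau_2$. Let $\pi(\tau)=\min\{\tau,\tau_2\}$ and $p(\tau)=\tau-\pi(\tau)$. Let a hat denote composition with $\pi$ in every argument. The space $V'=\hat V\oplus\mathbb Rp$ contains $1$ and $\tau$. By a Schur complement, the kernel

$$\Theta'(\tau,\sigma)=\hat\Theta(\tau,\sigma)+\hat B(\tau)p(\sigma)+p(\tau)\hat B(\sigma)+Kp(\tau)p(\sigma)$$

is positive definite on $V'$ for large $K$. Take $K$ also larger than the Lipschitz constant of $B$. Then

$$\nu(\sigma)=\hat B(\sigma)-B(\tau_2)+K(\tau_2-\pi(\sigma))$$

lies in $V'$, is non-negative, and vanishes for $\sigma\ge\tau_2$. For $\kappa>\max\nu$, the pair $w_0=\kappa p$, $s_0=1-\nu/\kappa$ satisfies $s_0\in\partial|w_0|$. Substituting Eq. (6) gives

$$\Theta'=(\hat B+Kp)(\tau)\,\sigma+\big(\hat C+(B(\tau_2)-K\tau_2+\kappa)p\big)(\tau)-\sum_i\langle\hat w_i(\tau),\hat s_i(\sigma)\rangle-w_0(\tau)s_0(\sigma).$$

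So every function in $\hat V$ is certified on $[\tau_1,\tau_3]$. Definition 5 is invariant under $\tau\mapsto-\tau$, so we can extend to the left in the same way.

Now let $\pi_l$ be the projection of $T$ onto its $l$-th piece. We have shown that each $h\circ\pi_l$ is certified on $T$. The sum of these functions differs from $h$ by a constant. ■

### B.1. Local Certificates: Proofs

We identify $\mathbb R^2$ with $\mathbb C$. Let $\zeta_1,\zeta_2,\zeta_3$ be analytic functions from a compact interval $T$ to the unit circle. Let $\mathcal U$ be the smallest set of functions that contains the $\zeta_j$ and the constants of modulus one, and is closed under products, conjugation, and the Möbius maps

$$m_q(U)=\frac{U-q}{1-\bar qU},\qquad|q|<1.$$

Its elements are analytic and have modulus one. Let $\mathcal F$ be the real span of $\{\operatorname{Re}U:U\in\mathcal U\}$. This is an algebra, and $\mathcal F^{\mathbb C}$ is the complex span of $\mathcal U$.

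For $U\in\mathcal U$ and $f\in\mathcal F$, define the real kernels $\cos_U$, $\sin_U$, $k_U$ and $\Delta f$ by

$$\cos_U+i\sin_U=U(\sigma)\overline{U(\tau)},\qquad k_U=1-\cos_U,\qquad\Delta f=f(\sigma)-f(\tau).$$

A function that multiplies a kernel is evaluated at $\tau$ unless its argument is shown. If $\beta\ge0$, then $(w_i,s_i)=(\beta U,U)$ is a valid block of size two, and it contributes $-\beta\cos_U$ to Eq. (6).

Let $\mathcal J$ be the set of finite sums $\sum_l\gamma_lk_{U_l}$ with $\gamma_l\in\mathcal F$ and $U_l\in\mathcal U$. The first lemma shows that such sums express all second-order terms.

**Lemma 14** *For all $f,g\in\mathcal F$, the kernel $\Delta f\,\Delta g$ lies in $\mathcal J$.*

**Proof** Let $\mathcal O$ be the set of finite sums $\sum_l\gamma_l\sin_{U_l}$ with $\gamma_l\in\mathcal F$ and $U_l\in\mathcal U$. The product-to-sum formulas give

$$\sin_U\sin_Y=\tfrac12(k_{UY}-k_{U\bar Y})\in\mathcal J,\qquad\sin_Uk_Y=\sin_U-\tfrac12(\sin_{UY}+\sin_{U\bar Y})\in\mathcal O.$$

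By the first formula, it suffices to show $\Delta f\in\mathcal O$ for all $f\in\mathcal F$. Since

$$\Delta\operatorname{Re}U=-(\operatorname{Re}U)k_U-(\operatorname{Im}U)\sin_U,$$

it suffices in turn to show $k_U\in\mathcal O$.

Let $Y=m_{1/2}(U)$, $a=(5-4\operatorname{Re}U)/3$ and $b=(4/3)\operatorname{Im}U$. Consider a pair $(\tau,\sigma)$ with $U(\sigma)\neq U(\tau)$. Put $\delta=U(\sigma)/U(\tau)$ and $\rho=U(\tau)/2$. Then

$$\delta_Y:=\frac{Y(\sigma)}{Y(\tau)}=\frac{(\delta-\bar\rho)(1-\rho)}{(1-\rho\delta)(1-\bar\rho)},\qquad\frac{\delta_Y+1}{\delta_Y-1}=\frac{|1-\rho|^2(\delta+1)-2i(\operatorname{Im}\rho)(\delta-1)}{(1-|\rho|^2)(\delta-1)}.$$

So the half-angle cotangents $\xi=i(\delta+1)/(\delta-1)$ and $\eta=i(\delta_Y+1)/(\delta_Y-1)$ satisfy $\eta=a\xi+b$. Substituting

$$k_U=\frac2{1+\xi^2},\qquad\sin_U=\xi k_U,\qquad k_Y=\frac2{1+\eta^2},\qquad\sin_Y=\eta k_Y$$

verifies the identities

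$$\begin{aligned}
b\,k_Uk_Y&=\sin_Yk_U-a\sin_Uk_Y,\\
b\sin_U\sin_Y&=2\sin_U-2a\sin_Y-\sin_Uk_Y+a\sin_Yk_U,\\
2k_U&=k_Uk_Y+a\sin_U\sin_Y+b\sin_Yk_U.
\end{aligned}$$

They also hold when $U(\sigma)=U(\tau)$, since then every term vanishes.

The first two right-hand sides lie in $\mathcal O$. Multiplying the third identity by $b$ therefore gives $(\operatorname{Im}U)k_U\in\mathcal O$. Replacing $U$ by $iU$ gives $(\operatorname{Re}U)k_U\in\mathcal O$. Hence $k_U=(\operatorname{Re}U)^2k_U+(\operatorname{Im}U)^2k_U\in\mathcal O$. ■

The second lemma makes the kernel positive in any required directions, using blocks whose own entries stay in the enlarged space.

**Lemma 15** *Let $\Theta_0$ be positive definite on a finite-dimensional space $V_0\subseteq\mathcal F$. Suppose $V_0^{\mathbb C}$ contains the monomials $\zeta^n=\zeta_1^{n_1}\zeta_2^{n_2}\zeta_3^{n_3}$ for $n\in\{-1,0,1\}^3$. Then every finite subset of $\mathcal F$ lies in a finite-dimensional space $V$, with $V_0\subseteq V\subseteq\mathcal F$, that has the following property. There are finitely many $U_i\in\mathcal U$ and positive functions $\beta_i$, with $U_i,\beta_iU_i\in V^{\mathbb C}$, such that $\Theta_0-\sum_i\beta_i\cos_{U_i}$ is positive definite on $V$.*

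**Proof** Call a space with this property *attainable*. The space $V_0$ is attainable, and so is the sum of two attainable spaces, by averaging their kernels. Thus the union $\mathcal R$ of $V^{\mathbb C}$ over all attainable $V$ is a complex linear space. It suffices to prove $\mathcal U\subseteq\mathcal R$.

*Step 1. If $U,Z\in\mathcal U$ and $U,UZ,U\bar Z\in\mathcal R$, then $Um_q(Z)^{\pm1}\in\mathcal R$ for all $|q|<1$.*

We may assume $q\ne0$. Choose an attainable $V$, with kernel $\Theta$, such that $U,UZ,U\bar Z\in V^{\mathbb C}$. Let $Y=m_q(Z)$, and let $V'$ be the span of $V$ and the real and imaginary parts of $UY$ and $U\bar Y$. Consider the positive function

$$P=\frac{1-|q|^2}{|1-\bar qZ|^2}=\frac{(1-|q|^2)Z}{(Z-q)(1-\bar qZ)}.$$

As rational functions of $Z$ on the Riemann sphere, $P$ and $PZ^{\pm1}$ have only simple poles at $q$ and $1/\bar q$. Also $Y/P=(Z-q)(1-q\bar Z)/(1-|q|^2)$. Hence

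$$P,\ PZ,\ P\bar Z\in\operatorname{span}_{\mathbb C}\{1,Y,\bar Y\},\qquad\frac1P,\ \frac YP,\ \frac{\bar Y}P\in\operatorname{span}_{\mathbb C}\{1,Z,\bar Z\}. \tag{10}$$

For constants $M,M'$, define

$$\Gamma=\cos_U\cdot\Big[\Big(\frac MP-1\Big)k_Y+MP\,k_Z-M'\Big].$$

Möbius maps satisfy $|Y(\sigma)-Y(\tau)|^2=P(\tau)P(\sigma)|Z(\sigma)-Z(\tau)|^2$, which says $k_Y=P(\tau)P(\sigma)k_Z$. The bracket therefore equals

$$M\big(P(\sigma)+P(\tau)\big)k_Z-k_Y-M',$$

so $\Gamma$ is symmetric. On the other hand, expanding the products of cosines gives

$$\Gamma=-\frac{M/P-1}2\big(\cos_{UY}+\cos_{U\bar Y}\big)-\frac{MP}2\big(\cos_{UZ}+\cos_{U\bar Z}\big)-\Big(M'+1-\frac MP-MP\Big)\cos_U.$$

Take $M>\max P$ and then $M'$ large. Each of these five terms is now $-\beta\cos_{U'}$ with $\beta>0$, and Eq. (10) gives $U',\beta U'\in V'^{\mathbb C}$. In particular, $\Gamma\in V'\otimes V'$.

The terms containing $\cos_U$, $\cos_{UZ}$ or $\cos_{U\bar Z}$ have their $\sigma$-factors in $V$. By Eq. (10), the terms $P^{-1}\cos_{UY}$ and $P^{-1}\cos_{U\bar Y}$ have their $\tau$-factors in $V$. So the image of $\Gamma$ in $(V'/V)\otimes(V'/V)$ is that of $\frac12(\cos_{UY}+\cos_{U\bar Y})$, which is positive definite.

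In a basis of $V'$ extending a basis of $V$, the kernel $\Theta+\epsilon\Gamma$ thus has matrix

$$\begin{bmatrix}H+\epsilon\Gamma_{11}&\epsilon\Gamma_{12}\\\epsilon\Gamma_{12}^\top&\epsilon\Gamma_{22}\end{bmatrix},\qquad H\succ0,\quad\Gamma_{22}\succ0.$$

This is positive definite for small $\epsilon>0$, so $V'$ is attainable.

*Step 2. Under the same hypotheses, $Um_q(Z)^{\pm N}\in\mathcal R$ for all $|q|<1$ and $N\ge1$.*

We use induction on $N$, starting from Step 1. Let $Y=m_q(Z)$ and $\tilde Y=m_{q'}(Z)$ with $q'\ne q$. By partial fractions in $Z$, the function $Y^N\tilde Y^{\pm1}$ is a linear combination of $1,Y,\dots,Y^N$ and $\tilde Y^{\pm1}$. So $UY^N$ and $UY^N\tilde Y^{\pm1}$ lie in $\mathcal R$.

Up to a constant of modulus one, $Y=m_{q''}(\tilde Y)$ for some $|q''|<1$. Applying Step 1 to the pair $(UY^N,\tilde Y)$ gives $UY^{N+1}\in\mathcal R$. Negative powers are handled in the same way.

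*Step 3.* Apply Step 2 with $q=0$ and $Z=\zeta_1,\zeta_2,\zeta_3$ in turn. This shows that $\mathcal R$ contains the group generated by the $\zeta_j$ and the constants of modulus one. Next, suppose a subgroup of $\mathcal U$ lies in $\mathcal R$ and contains $Z$. By Step 2, the group obtained by adjoining $m_q(Z)$ also lies in $\mathcal R$. Every element of $\mathcal U$ is reached after finitely many such extensions. ■

**Proof of Proposition 8** Write $x=\tau-\tau_0$ and view $h$ as a function of $x$.

*Reduction to a simple root.* This reduction is standard for algebraic power series. Choose a non-zero polynomial $F$ with $F(x,h(x))=0$ whose degree in the second variable is minimal. Then $\partial_2F(x,h(x))$ vanishes to a finite order $r$ at $0$. Write $h=p+x^re$, where $p$ is the Taylor polynomial of degree $r$, so that $e$ is analytic and $e(0)=0$. Every term of

$$F(x,p(x)+x^rE)=\sum_{j\ge1}\frac1{j!}\,\partial_2^jF(x,h(x))\,x^{rj}(E-e(x))^j$$

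is divisible by $x^{2r}$. So $H(x,E)=x^{-2r}F(x,p(x)+x^rE)$ is a polynomial with $H(x,e(x))=0$ and $\partial_2H(0,0)\neq0$. Rescale so that $\partial_2H(0,0)=1$, and put

$$z_1=x,\qquad z_2=e(x),\qquad z_3=\frac1{\partial_2H(x,e(x))}-1.$$

These functions vanish at $\tau_0$. Choose a compact interval $T$ around $\tau_0$ on which they are analytic and $|z_j|<1$. Let $\phi_j=\arcsin z_j$, $c_j=\cos\phi_j$ and $\zeta_j=e^{i\phi_j}$, and form $\mathcal U$, $\mathcal F$ and $\mathcal J$ as above. Then $\tau,h\in\mathcal F$.

*Calculus modulo $\mathcal J$.* Write $\equiv$ for equality modulo $\mathcal J$. Since $\Delta(fg)=f\Delta g+g\Delta f+\Delta f\Delta g$, Lemma 14 gives

$$\Delta(fg)\equiv f\Delta g+g\Delta f.$$

So $\Delta$ obeys the chain rule for polynomials modulo $\mathcal J$. Applying it to $H(z_1,z_2)=0$ and $(1+z_3)\,\partial_2H(z_1,z_2)=1$ gives

$$\Delta z_2\equiv-(1+z_3)\,\partial_1H\,\Delta x,\qquad\Delta z_3\equiv-(1+z_3)^2\big(\partial_1\partial_2H\,\Delta x+\partial_2^2H\,\Delta z_2\big).$$

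Hence there are $a_j\in\mathcal F$ with

$$\Delta z_j\equiv a_j\,(\sigma-\tau),\qquad j=1,2,3. \tag{11}$$

Let $\omega_j=c_j\Delta z_j-z_j\Delta c_j$. From $c_j^2+z_j^2=1$ we get $c_j\Delta c_j+z_j\Delta z_j\equiv0$, and therefore $\Delta z_j\equiv c_j\omega_j$ and $\Delta c_j\equiv-z_j\omega_j$. It follows that every real trigonometric polynomial $g(\phi_1,\phi_2,\phi_3)$ satisfies

$$\Delta g\equiv\sum_j\frac{\partial g}{\partial\phi_j}\,\omega_j. \tag{12}$$

*A symmetric kernel.* Let $\mathcal G$ be the following list of trigonometric polynomials:

- the real and imaginary parts of $(1-\zeta_j)\zeta^n/\sqrt{27}$, for $j\in\{1,2,3\}$ and $n\in\{-1,0,1\}^3$;
- the three functions $z_j(1+c_j)$.

All of them vanish at $\tau_0$. The kernel

$$\Theta_0=1+\sum_{g\in\mathcal G}g(\tau)g(\sigma)$$

is positive definite on the span $V_0$ of $1$ and $\mathcal G$. Changing one exponent at a time shows that $V_0^{\mathbb C}$ contains every $\zeta^n$ with $n\in\{-1,0,1\}^3$, as Lemma 15 requires.

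As an identity in three independent angles,

$$\theta:=\sum_{g\in\mathcal G}g^2=\sum_j\big(2-2c_j+z_j^2(1+c_j)^2\big)=\sum_j\big(3-2c_j^3-c_j^4\big).$$

Differentiating gives

$$\sum_{g\in\mathcal G}g\,\frac{\partial g}{\partial\phi_j}=(3c_j^2+2c_j^3)z_j.$$

The list $\mathcal G$ was chosen to make this a multiple of $c_j$, which lets us replace $c_j\omega_j$ by $\Delta z_j$.

Let $\mathcal J_0\subseteq\mathcal J$ consist of the sums whose coefficients all vanish at $\tau_0$. Multiplying an element of $\mathcal J$ by some $g\in\mathcal G$, or by some $z_j$, gives an element of $\mathcal J_0$. So Eqs. (12) and (11) show that the following kernels agree modulo $\mathcal J_0$:

$$\sum_{g\in\mathcal G}g\,\Delta g,\qquad\sum_j(3c_j^2+2c_j^3)z_j\,\omega_j,\qquad\sum_j(3c_j+2c_j^2)z_j\,\Delta z_j,\qquad B\,(\sigma-\tau),$$

where $B=\sum_j(3c_j+2c_j^2)z_ja_j$. Since $\Theta_0=1+\theta+\sum_gg\,\Delta g$, there are finitely many $Y_l\in\mathcal U$ and $\gamma_l\in\mathcal F$ with $\gamma_l(\tau_0)=0$ such that

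$$\Theta_0=B(\tau)\sigma+C(\tau)-\sum_l\gamma_l\cos_{Y_l},\qquad C=1+\theta-\tau B+\sum_l\gamma_l.$$

*Completing the certificate.* Apply Lemma 15 to the finite set consisting of $\tau$, $h$, $B$, $C$ and the real and imaginary parts of all $Y_l$ and $\gamma_lY_l$. Let $V$, $U_i$ and $\beta_i$ be the result. The kernel $\sum_l\cos_{Y_l}$ is symmetric and lies in $V\otimes V$. So for small $\epsilon>0$,

$$\Theta_0-\sum_i\beta_i\cos_{U_i}-\epsilon\sum_l\cos_{Y_l}=B(\tau)\sigma+C(\tau)-\sum_i\beta_i\cos_{U_i}-\sum_l(\gamma_l+\epsilon)\cos_{Y_l}$$

is positive definite on $V$.

Restrict to a closed interval around $\tau_0$ on which every $\gamma_l+\epsilon$ is positive. There, the pairs $(\beta_iU_i,U_i)$ and $((\gamma_l+\epsilon)Y_l,Y_l)$ are valid blocks of size two with entries in $V$. This is a certificate, and $h\in V$. ■

**Proof of Proposition 9** On $T=[1/\lambda_+,1/\lambda_-]$, set

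$$z_j(\tau)=2\Big(\tau h_j(1/\tau),\ \sqrt{R^2-\tau^2\|h_j(1/\tau)\|_2^2}\Big).$$

These maps have constant norm $2R$. The radicand is positive, so their entries are continuous and piecewise Nash.

On each closed piece, an entry agrees with an analytic algebraic function defined on a neighbourhood of that piece. By Proposition 8 and compactness, the piece can be cut into finitely many closed intervals on which the entry is certified. Lemma 7 certifies it on $T$, and Lemma 6 gives the blocks in Eq. (7). ■

### B.2. Characterization of the Solution Path: Proofs

**Proof of Theorem 10** Applying Proposition 9 with $p=1$ to the entries of $h$ shows that (a) implies (c). An invertible design makes the objective strictly convex, so (c) implies (b).

Under (b), Proposition 3 shows that $h$ is piecewise Nash. The one-sided limits of $w^*$ are optimal, so uniqueness makes $w^*$ continuous on $\Lambda$, as in Mishkin and Pilanci (2022). This gives (a). ■

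**Proof of Lemma 11** Given a vector $w'$ for the split problem, pad its new blocks with zeros to vectors in $\mathbb R^{b_i}$ and add them. This gives a vector $w$ for the original problem with the same fit. By the triangle inequality, the objective at $w'$ is at least the objective at $w$, which is at least the objective at $w^*$. Placing $w^*_{b_i}$ in a single copy $j\in J$ attains this bound.

So $w'$ is optimal exactly when $w=w^*$ and the triangle inequality is tight. Since $w^*_{b_i}\ne0$, this means that the padded blocks are $\mu_jw^*_{b_i}$ for a probability vector $\mu$. Such a block is supported in $S_j$ if and only if $\mu_j=0$ or $j\in J$. The new blocks have total squared norm $\|\mu\|_2^2\|w^*_{b_i}\|_2^2$, which is least when $\mu$ is uniform on $J$. The argument applies to each split block separately. ■

**Proof of Theorem 12** Necessity follows from Proposition 3. Conversely, let $h$ be piecewise Nash with breakpoints $\lambda_l$, and let $F$ range over the sets $[\lambda_l,\lambda_+]$ and $\{\lambda_l\}$. Since $\lambda_l>0$, we can write

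$$h(\lambda)=h_0(\lambda)+\sum_Fv_F\,\lambda\mathbf 1_F(\lambda),\qquad v_F\in\mathbb R^k,$$

with $h_0$ continuous and piecewise Nash. The intervals remove the jumps between one-sided limits, and the points correct the values at the breakpoints.

Apply Proposition 9 with $p=1$ to the entries of $h_0$ and the functions $d_F(\lambda)=\operatorname{dist}(\lambda,F)$. Split each block $(d_F,\sqrt{R^2\lambda^2-d_F^2})$ into one copy with both columns and one copy with only the second. The first copy always belongs to $J$, and the second belongs to $J$ exactly when $\lambda\in F$.

By Lemma 11, the min-norm coefficient of the second copy is $\frac R2\lambda\mathbf 1_F(\lambda)$. The entries of $h_0$ remain coordinates of the solution, so $h$ is a linear image of $w^*$. ■

**Proof of Theorem 13** Necessity follows by applying $L$ to Eq. (4). Conversely, let $h_1,\dots,h_N$ be Nash on closed intervals $\Lambda_1,\dots,\Lambda_N$ with union $\Lambda$. Extend each $h_j$ continuously to $\Lambda$ by constants, and let $d_j(\lambda)=\operatorname{dist}(\lambda,\Lambda_j)$. Proposition 9 gives a problem whose unique solution has a block

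$$(h_1,\dots,h_N,d_1,\dots,d_N,\rho),\qquad\rho>0.$$

Split this block into $N$ copies, where copy $j$ omits only the column of $d_j$. Then $J=\{j:\lambda\in\Lambda_j\}$, which is non-empty for every $\lambda\in\Lambda$.

Let $L$ read the coordinates of $h_j$ from copy $j$ and sum over $j$. By Lemma 11, $L\mathcal W^*(\lambda)$ consists of the points $\sum_{j\in J}\mu_jh_j(\lambda)$, where $\mu$ is a probability vector on $J$. This is the right-hand side of Eq. (4). ■
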